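# An Uncomputable Tight Error Bound for Feature Omission in String Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**—Schlüter, Beck and Ney found tight error bounds for feature omission and selection by simulating distributions and then proving the observed boundary. Tight bounds for string classification were left open. This work examines how far such a programme can reach when a bound has to hold for every number of classes. For feature selection, and for omissions in strings that keep the observation of the classified position, the joint region of all *Bayes* accuracies and *Gini* measures is computable: simulations of an explicit size fill it to any prescribed precision. If that observation may also be omitted, this fails. There is one fixed, very large string length and one fixed finite list of feature omissions for which the tight upper bound on the mean accuracy loss is an uncomputable real number. The bound is taken over all finite vocabularies, string priors and local emission models. Its value is the same for stationary priors with noiseless observations. The proof expresses local optimization problems on permutations exactly through *Bayes* accuracies, and applies an undecidability theorem of Bowen, Chapman, Lubotzky and Vidick.

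## 1 Introduction

The *Bayes* error rarely has a closed form, so the effect of a modelling decision is usually described by bounds. A bound is most informative when it is tight, because it then says exactly what can happen.

Schlüter, Beck and Ney [1] proposed a general way of finding tight bounds. Distributions are simulated until the attainable region appears to be filled, and its boundary is then conjectured and proved. This gave tight bounds between the accuracy difference and the *Gini* difference for feature omission and selection. For strings, where each symbol emits its own observation, the simulations of context reduction stayed short of these bounds, and tighter ones were left for later. Two questions arise. When can a simulation be trusted to have filled the region? And can the tight bounds of string classification always be found?

Both questions are answered here for bounds that hold for every number of classes. For feature selection, a sufficient simulation size is given explicitly (Theorem 1). An explicit size also suffices for strings, as long as each symbol is classified with its own observation available (Corollary 1).

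The main result concerns the remaining case, which includes the combined context and feature reduction of [1] and the prediction of masked symbols. Consider the mean accuracy loss over a finite list of omissions. For one particular list, no algorithm can approximate the largest possible mean loss to arbitrary precision (Theorem 3). Consequently, no computable schedule of simulation sizes suffices, and the bounds provable in any sound, effectively axiomatized theory stay a fixed distance away from the tight one. The string length involved is very large, and the priors are not restricted to bigrams.

Earlier work on error bounds has produced explicit formulas, for example for single symbols [2] and for model mismatch in sequences [3]. Cover and Van Campenhout [4] showed that monotonicity is the only constraint on how the *Bayes* errors of feature subsets are ordered. For two given hidden *Markov* models, comparing their total variation distance with a threshold is undecidable, although the distance can be approximated [5].

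The closest negative results come from other areas. Hatami and Norine [6] proved that linear inequalities between graph densities are undecidable, and Csóka [7] obtained a related result for sparse graphs. Li [8] encoded tilings by random variables to show the undecidability of conditional affine entropy inequalities. Unconditional linear entropy inequalities were recently shown to be undecidable as well [9], [10], and uncomputable capacities are studied in [11]. The present result differs from those on inequalities in two respects. It excludes even the approximation of one fixed constant. It also uses accuracies alone. Vanishing mutual information expresses independence, whereas a vanishing accuracy difference is compatible with strong dependence, as the threshold in [1] shows. A different encoding is therefore needed.

The only deep external result used is the undecidability theorem in the preprints [12], [13]. Several elementary ideas are also borrowed: additive secret sharing [14], the level-set decomposition of Namioka [15], computations placed at geometrically decreasing densities as in Hochman and Meyerovitch [16], and Specker's construction of an uncomputable sum [17].

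Sec. 2 gives the definitions, and Sec. 3 treats the computable cases. Sec. 4 constructs an optimization problem on permutations, which Sec. 5 translates into *Bayes* accuracies. Sec. 6 proves the main result, and Sec. 7 concludes.

## 2 Feature Omission in Strings: Definitions

As in [1, Sec. 8], a *string model* of length $N$ consists of finite sets $\mathcal C$ and $\mathcal X$, an arbitrary prior $pr(c_1^N)$, and a local emission model

$$pr(x_1^N|c_1^N)=\prod_{n=1}^N pr(x_n|c_n). \tag{1}$$

The model is *noiseless* if $x_n=c_n$ for all $n$. For a position $i$ and a set $S\subseteq[N]=\{1,\dots,N\}$, define

$$A_i(S)=\sum_{x_S}\max_c pr(c_i=c,x_S),\qquad G_i(S)=\sum_{x_S}pr(x_S)\sum_c pr(c_i=c|x_S)^2,$$

and let $E_i(S)=1-A_i(S)$ be the *Bayes* error.

An *omission* is a triple $(i,S,S')$ with $S'\subseteq S$. Its accuracy difference is $A_i(S)-A_i(S')\ge0$. Context reduction in [1] is the omission $(i,[N],\{i\})$, and combined context and feature reduction is $(i,[N],\emptyset)$.

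A *scheme* is a non-empty finite list of omissions for one length $N$, with repetitions allowed. Let $\overline{\Delta A}$ be the mean of its accuracy differences. The tight upper bound of the scheme is

$$\kappa=\sup\overline{\Delta A},$$

where the supremum runs over all string models of length $N$.

A real number is *approachable from above (below)* if it is the infimum (supremum) of a set of rationals listed by an algorithm. It is *computable* if both hold.

The quantities $A_i(S)$ and $G_i(S)$ are 1-Lipschitz in the $\ell_1$ distance between joint distributions. For $G_i(S)$, this holds because its partial derivatives lie in $[-1,1]$. Hence, for bounded $|\mathcal C|$ and $|\mathcal X|$, a finite rational grid approximates all attainable values to any given precision.

## 3 Simulation Approach: Sufficient Sizes

In the first theorem, Eq. (1) is not assumed. Feature selection is the special case $c_1=\dots=c_N$.

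**Theorem 1.** *Let $0<\varepsilon<1$ and $M=\lceil N2^N/\varepsilon^2\rceil$. For every joint distribution of $(c_1^N,x_1^N)$ on finite sets, there is one with at most $M$ classes and at most $\lceil1/\varepsilon\rceil^{MN2^{N-1}}$ values per feature, in which every $A_i(S)$ and $G_i(S)$ differs by at most $3\varepsilon$. Hence the joint region of these quantities can be computed to any precision in Hausdorff distance.*

*Proof:* First the classes are merged by a uniformly random map $h:\mathcal C\to[M]$. For a probability vector $p$, merging increases $\sum_cp(c)^2$ by

$$\gamma=\sum_{c\ne c':\ h(c)=h(c')}p(c)p(c'),$$

which has expectation at most $1/M$. Let the heaviest merged class have mass $b$, and let its heaviest member have mass $a$. Then $\gamma\ge b^2-ab\ge(b-a)^2$, so $\max_cp(c)$ increases by at most $\sqrt\gamma$.

Apply this to all posteriors. For some $h$, the increases of the $N2^N$ quantities $G_i(S)$ sum to at most $\varepsilon^2$. By *Jensen*'s inequality, each $A_i(S)$ then increases by at most $\varepsilon$.

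Next, divide $[0,1]$ into $\lceil1/\varepsilon\rceil$ intervals of length at most $\varepsilon$. For non-empty $T\subseteq[N]$, let $q_T$ record the intervals containing the $MN$ merged posterior probabilities given $x_T$. Regard $q_T$ as a residue modulo $\lceil1/\varepsilon\rceil^{MN}$. Write it as a uniformly random sum of $|T|$ residues, one for each $n\in T$, using fresh randomness for each $T$. The new feature $x'_n$ consists of the $2^{N-1}$ summands assigned to $n$.

A proper subset of the summands of $q_T$ is independent noise. Observing $x'_S$ is therefore equivalent to observing $(q_T)_{T\subseteq S}$, which is a function of $x_S$. For $S\neq\emptyset$, the new posterior is an average of old posteriors with the same $q_S$. Each posterior probability thus moves by at most $\varepsilon$. This changes $A_i(S)$ by at most $\varepsilon$ and $G_i(S)$ by at most $2\varepsilon$. The last claim follows by using a grid. □

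**Corollary 1.** *The joint region of the quantities $A_i(S)$, $G_i(S)$ with $i\in S$ is the same with and without Eq. (1). It is therefore computable for string models, and so is $\kappa$ for every scheme whose omissions all satisfy $i\in S'$.*

*Proof:* Given any joint distribution, use $(c_n,x_n)$ as the new class and let it emit $x_n$. Eq. (1) then holds, and the quantities with $i\in S$ are unchanged. □

In particular, take $x_1$ constant and let $x_2$ be any feature of $c_1$. This shows that every pair $(\Delta G,\Delta A)$ of feature omission also occurs for context reduction with $N\ge2$, over a larger vocabulary. The loss of tightness seen in [1] is thus an effect of limiting the model size.

## 4 Permutation Scores: Definitions and Lemmas

Consider a finitely generated free group with identity $e$. An *action* $\sigma$ on a finite set $\Omega$ assigns a permutation of $\Omega$ to each generator, and hence a permutation $\sigma_w$ to each word $w$. We write $wv$ for $\sigma_wv$ when the action is clear.

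A *score* is an integer-valued function $\phi$ on the subsets of a finite set $D$ of words. By enlarging $D$, it can be taken to be a ball, that is, all reduced words up to some positive length. Define

$$\phi(\sigma)=\sum_{v\in\Omega}\phi(\{w\in D: wv=v\}),\qquad \operatorname{val}\phi=\sup_{\Omega\ne\emptyset,\ \sigma}\frac{\phi(\sigma)}{|\Omega|}.$$

A *test* is a score with values in $\{0,1\}$. A point *passes* the test if it scores 1.

**Theorem A** (Bowen, Chapman, Lubotzky, Vidick; [12, Thm. 7.3] with [13, Thm. 1.1]). *An algorithm assigns to every Turing machine a test $\theta$ such that $\operatorname{val}\theta=1$ if and only if the machine halts.*

In [12], one of finitely many such conditions is drawn at random, and the supremum is called the sofic value. The form above follows by taking the conjunction of the conditions that have positive probability.

**Lemma 1.** *In Theorem A, all tests can be taken to use three generators $a_1,a_2,a_3$.*

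*Proof:* Let $\theta$ have ball $D$ and generators $g_0,\dots,g_{d-1}$, where $d\ge3$ may be assumed. Substitute $g_j=a_2^{-j}a_1a_2^j$, and call $v$ *marked* if $a_3v=v$. The new test has two requirements. One of $v,a_2v,\dots,a_2^{d-1}v$ must be marked. If $v$ is marked, then all $wv$ with $w\in D$ must be marked, and $v$ must pass $\theta$.

Given an action of the $g_j$ on $\Omega$, act on $\Omega\times\mathbb Z_d$ by $a_1(v,j)=(g_jv,j)$ and $a_2(v,j)=(v,j+1)$. Let $a_3$ fix layer $0$ and permute the other layers cyclically. Only the points $(v,0)$ with $v$ failing $\theta$ fail the new test. So value 1 is preserved.

Now let $\operatorname{val}\theta=1-\delta<1$, and suppose that a fraction $\varepsilon$ of the points of some action fails the new test. At least a fraction $(1-\varepsilon)/d$ is marked. Restrict each $g_j$ to the marked points that it sends to marked points, and extend this to a permutation of the marked set. A marked point that passes the new test passes $\theta$ under this action. Hence $\varepsilon\ge\delta(1-\varepsilon)/d$, which gives $\varepsilon\ge\delta/(d+\delta)$. □

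The next lemma combines infinitely many tests into a single score.

**Lemma 2.** *From an algorithm listing a finite or infinite sequence of tests $\theta_1,\theta_2,\dots$ on $a_1,a_2,a_3$, one can construct a score $\phi$ with*

$$\operatorname{val}\phi=\sum_m2^{-t_m-1}\operatorname{val}\theta_m, \tag{2}$$

*where the integers $t_1<t_2<\dots$ can be computed from $m$.*

*Proof:* **Programs.** Write $\theta_m$ in conjunctive normal form, with literals $wv=v$ and $wv\ne v$. Encode a literal with $w=g_l\cdots g_1$ by the letters $g_1,\dots,g_l$, then the sign $=$ or $\ne$, then $g_l^{-1},\dots,g_1^{-1}$. End each clause with a semicolon. The resulting word is the *program* of $\theta_m$. Let $L_m$ be its length.

Fix a non-halting deterministic Turing machine with a one-sided tape that includes a program track. It starts at time 1 on cell 1 of a blank tape and works in rounds:

- At a time $k_m\ge2$, the program track holds the program of $\theta_m$ followed by blanks, and the head is on cell 1 in state TEST.
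- At a time $t_m$ with $k_m+L_m+m+2\le t_m<k_{m+1}$, the head is on cell 1 in state PAY.

These two states occur at no other times. The configuration at time $h$ is a word $\Theta_h$ of length $h$ over a finite alphabet. Its $l$-th symbol is a fixed function of symbols $l-1,l,l+1$ of $\Theta_{h-1}$, with missing symbols replaced by end markers.

**Labels and columns.** The score uses generators $s,p_0,p_1,q,r,a_1,a_2,a_3$. Each point also carries a configuration symbol and five bits, named *first*, *side*, *flag*, *active* and *ok*.

These labels are encoded in binary by further generators: a bit of $v$ is 1 if its generator moves $v$. Every action then defines a labelling. Conversely, every labelling is realized on two disjoint copies of $\Omega$, by swapping the two copies of $v$ where the bit is 1. So the value may be computed over labelled actions.

Call $v$ *last* if $sv$ is first. A *column* of height $h$ is a sequence $v,sv,\dots,s^{h-1}v$ that starts at a first point and ends at the earliest last point. Distinct columns are disjoint.

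**Rules.** The following conditions are imposed at each point $v$.

1. If $v$ is both first and last, its symbol is $\Theta_1$, and none of $qv,q^2v,q^3v$ is both first and last.
2. If $v$ is not last, then for $b=0,1$ the point $p_bv$ has side bit $b$, is first iff $v$ is first, and is last iff $sv$ is last. If $sv$ is not last either, then $p_bsv=sp_bv$.
3. Unless $v$ is both first and last, its symbol is the machine's update of the symbols at $p_bs^{-1}v,\ p_bv,\ p_bsv$, for both $b=0$ and $b=1$. The first argument is an end marker if $v$ is first, the second if $v$ is last, and the third if $v$ or $sv$ is last.
4. For each $g=a_j^{\pm1}$, we have $gsv=sgv$. The point $gv$ is first iff $v$ is first, and last iff $v$ is last.
5. If $v$ is first, then $rv=v$. If $v$ is not last, then $rsv=sgrv$. Here $g$ is the program letter at $v$ if that letter is some $a_j^{\pm1}$, and $g=e$ otherwise.
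6. If $v$ is first, then $\mathrm{ok}(v)=0$. If $v$ is not last, then $sv$ has the same active bit as $v$, and $\mathrm{ok}(sv)$ depends on the program letter at $v$. It is 0 for a semicolon. It is 1 for the sign $=$ with $rv=v$, and for the sign $\ne$ with $rv\ne v$. Otherwise it equals $\mathrm{ok}(v)$.
7. If $v$ is active and carries a semicolon, then $\mathrm{ok}(v)=1$.
8. Suppose that $v$ is first, not last, and flagged. If its symbol shows TEST, then $v$ is active. Otherwise $p_0v$ and $p_1v$ are flagged.

A point earns 1 if it is first, flagged and shows PAY. It loses 4 if it violates a rule. All of this depends only on which words of a fixed finite set fix $v$, so it defines a score $\phi$.

**Upper bound.** Call a column *good* if all its points obey the rules, and *bad* otherwise. Call it *correct* if it has height $h$ and carries $\Theta_h$, and *flagged* if its first point is flagged. Among the columns of height $h$, let

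- $n_h$ count all of them,
- $f_h$ count the bad ones,
- $u_h$ count the incorrect ones,
- $y_h$ count those that are flagged or incorrect.

Put $f=\sum_hf_h$. The total loss is at least $4f$.

By Rule 2, $p_0$ and $p_1$ map a good column of height $h\ge2$, without its last point, onto two columns of height $h-1$, its *predecessors*. The side bits and the injectivity of $p_b$ show that all these predecessors are distinct. By Rule 1, the sets $\{v,qv,q^2v,q^3v\}$ for good columns $v$ of height 1 are disjoint and have four elements. Thus $n_1\le|\Omega|/4+f_1$ and $n_h\le n_{h-1}/2+f_h$, so

$$n_h\le2^{-h-1}|\Omega|+f. \tag{3}$$

By Rule 3, a good column with a correct predecessor is correct. Hence $u_h\le u_{h-1}/2+f_h$, and $u_1\le f_1$ by Rule 1. Summing gives

$$\sum_hu_h\le2f. \tag{4}$$

Now consider the columns of height $k=k_m$. The relation "$a_j$ maps $B$ point by point onto $B'$" is a partial injection on these columns. Extend it to a permutation, which defines an action $\tau$. By Rule 4, each $g=a_j^{\pm1}$ maps a good column $B$ point by point onto $\tau_gB$.

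Let $w_l$ be the product of the group letters before cell $l$ of $\Theta_k$, with later letters on the left. There are at most $L_m+1$ distinct words $w_l$, and $w_1=e$. Suppose that $B$ is correct and flagged, and that all columns $\tau_{w_l}B$ are good. Rule 5 gives, by induction on $l$,

$$rB_l=(\tau_{w_l}B)_l,$$

where the subscript selects the $l$-th point of a column. By Rules 6–8, every clause of $\theta_m$ then has a literal that is true at $B$. So $B$ passes $\theta_m$ under $\tau$.

At most $(L_m+1)f$ columns $B$ have some bad $\tau_{w_l}B$, and at most $n_k\operatorname{val}\theta_m$ columns pass. Using Eqs. (3) and (4),

$$y_{k_m}\le2^{-k_m-1}|\Omega|\operatorname{val}\theta_m+(L_m+4)f.$$

For $k_m<h\le t_m$, a good column counted in $y_h$ has both predecessors counted in $y_{h-1}$, by Rules 3 and 8. So $y_h\le y_{h-1}/2+f_h$. Since $(L_m+4)2^{-L_m-m-2}\le2^{-m}$,

$$y_{t_m}\le2^{-t_m-1}|\Omega|\operatorname{val}\theta_m+2^{-m}f+\sum_{k_m<h\le t_m}f_h.$$

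Each earning point starts a column that is incorrect or is counted in some $y_{t_m}$. The total earnings are therefore at most

$$|\Omega|\sum_m2^{-t_m-1}\operatorname{val}\theta_m+4f.$$

The loss cancels the last term.

**Tightness.** Fix $H$. For each $m$ with $t_m\le H$, choose an action on a set $V_m$ in which a fraction $\lambda_m$ passes $\theta_m$. Let $n=2^{H+1}\prod_m|V_m|$.

For each $h\le H$, take $2^{-h-1}n$ columns carrying $\Theta_h$, with $s$ cyclic on each column. Add non-first points fixed by $s$ until there are $n$ points. Since $\sum_{h\ge1}h2^{-h-1}=1$, the fraction of added points tends to 0 as $H\to\infty$. Let $q$ consist of 4-cycles, each containing exactly one column of height 1.

Let the $a_j$ permute the columns of height $k_m$ as disjoint copies of $V_m$, and fix all other points. Define $r$ and the ok bits on the columns by Rules 5 and 6. At height $k_m$, flag and activate the passing columns.

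At each height below $H$, pair the columns, give the members of each pair side bits 0 and 1, and make them the predecessors of one column of the next height. From height $k_m$ up to $t_m-1$, pair flagged columns with each other and flag their successors. The choice of $n$ makes this possible. Set no other flag or active bits, and extend all partial maps to permutations.

Only added points can violate a rule, and the earnings are $n\sum_{t_m\le H}2^{-t_m-1}\lambda_m$. Letting $\lambda_m\to\operatorname{val}\theta_m$ and then $H\to\infty$ proves Eq. (2). □

## 5 From Scores to Accuracies: Bounds and Proofs

Fix a score $\phi$ with ball $D$ and $\operatorname{val}\phi\ge0$. Put $\mathcal Z=D\times D$ and $\nu=|\mathcal Z|$. The translation has three steps. Each subtracts a linear penalty that outweighs any gain from leaving the intended structure, so that the supremum is preserved exactly.

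### 5.1 Projection Counts

A *family* $R=(R^z)_{z\in\mathcal Z}$ consists of finite sets $R^z\subset\mathbb N^3$. Let $R^z_S$ be the projection onto the coordinates in $S$. For non-empty $J\subseteq\mathcal Z$ and non-empty $S\subseteq\{1,2,3\}$, define

$$\rho(J,S)=\Big|\bigcup_{z\in J}R_S^z\Big|.$$

**Lemma 3.** *One can construct an integer linear form $\Lambda$ in the counts $\rho(J,S)$ such that every family satisfies*

$$\Lambda(R)\le\frac{\operatorname{val}\phi}{\nu}\sum_z|R^z|.$$

*For every action $\sigma$ on a set $\Omega$, there is a family with $|R^z|=|\Omega|$ for all $z$ and $\Lambda(R)=\phi(\sigma)$.*

*Proof:* Associate with $\sigma$ the family

$$R^{(a,b)}=\{(v,\sigma_av,\sigma_b\sigma_av):v\in\Omega\}. \tag{5}$$

Expanding $\phi$ as a multilinear polynomial shows that $\phi(\sigma)$ is an integer combination of the numbers of common fixed points of sets $B\subseteq D$. Such a number equals

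$$\Big|\bigcap_{w\in B\cup\{e\}}R^{(w,e)}_{\{1,2\}}\Big|.$$

By inclusion and exclusion, there is an integer form $\Lambda_0$ in the counts that equals $\phi(\sigma)$ on all families (5).

For an arbitrary family, let $\eta$ be the sum of all differences $|R^z|-|R^z_{\{j\}}|$ and of the sizes of the symmetric differences of the following pairs:

1. $R^z_{\{j\}}$ and $R^{(e,e)}_{\{j\}}$, for all $z,j$;
2. $R^{(a,b)}_{\{1,2\}}$ and $R^{(a,e)}_{\{1,2\}}$, for all $a,b$;
3. $R^{(a,b)}_{\{2,3\}}$ and $R^{(e,b)}_{\{2,3\}}$, for all $a,b$;
4. $R^{(a,b)}_{\{1,3\}}$ and $R^{(ba,e)}_{\{1,3\}}$, whenever $ba\in D$.

Since $|U\triangle V|=2|U\cup V|-|U|-|V|$, the defect $\eta$ is an integer form in the counts. It vanishes on the families (5). We show that every family, after renaming values, is within $O(\eta)$ insertions and deletions of one of these. The implied constants can be computed from $D$.

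First delete at most $\eta$ triples, so that each coordinate is injective on each $R^z$. Rename the values of each coordinate so that $R^{(e,e)}=\{(v,v,v):v\in\Omega\}$, where $\Omega$ may be empty. By the first group of pairs, each $R^z$ has $O(\eta)$ triples outside $\Omega^3$, and at least $|\Omega|-O(\eta)$ inside. Delete the former, and add $O(\eta)$ triples to make each coordinate a bijection onto $\Omega$. Now

$$R^{(a,b)}=\{(v,\alpha_{a,b}v,\beta_{a,b}\alpha_{a,b}v):v\in\Omega\}$$

for permutations with $\alpha_{e,e}=\beta_{e,e}=\mathrm{id}$. The listed symmetric differences still have size $O(\eta)$.

Write $\approx$ for agreement outside $O(\eta)$ points. This relation is preserved by products and inverses of permutations. Put $\tau_a=\alpha_{a,e}$. The other three groups of pairs give

$$\alpha_{a,b}\approx\tau_a,\qquad\beta_{a,b}\approx\beta_{e,b},\qquad\beta_{a,b}\alpha_{a,b}\approx\beta_{ba,e}\tau_{ba}\approx\tau_{ba}\quad(ba\in D).$$

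Taking $a=e$ yields $\beta_{e,b}\approx\tau_b$. Hence $\tau_b\tau_a\approx\tau_{ba}$ whenever $ba\in D$.

Let $\sigma$ be the action that agrees with $\tau$ on the generators. Then $\tau_{g^{-1}}\approx\sigma_g^{-1}$ for each generator $g$, and induction on word length gives $\tau_a\approx\sigma_a$ for all $a\in D$. The family is therefore within $O(\eta)$ changes of (5).

Each change alters each count by at most 1. Thus, for an integer $K$ computable from $\phi$,

$$\Lambda_0(R)\le|\Omega|\operatorname{val}\phi+O(\eta)\le\frac{\operatorname{val}\phi}{\nu}\sum_z|R^z|+K\eta.$$

Take $\Lambda=\Lambda_0-K\eta$. □

### 5.2 Accuracies of Tuples

For tuples $T,T'$ of random variables with finite ranges, let $\operatorname{acc}(T|T')$ be the *Bayes* accuracy of guessing all of $T$ from $T'$. Let $\operatorname{acc}(T)$ be the prior-only accuracy.

The idea of the next step is that a variable which is unpredictable on an event makes any guess fail on that event. Including it in the target removes the event from the accuracy.

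**Lemma 4.** *For variables $Z$, $Y=(Y_1,Y_2,Y_3)$ and $(H_z)_{z\in\mathcal Z}$, one can construct an integer linear form $\mathcal L$ in tuple accuracies whose supremum over all joint distributions with finite ranges is $(\operatorname{val}\phi)/\nu$.*

*Proof:* The range of $Z$ is unrestricted, and the values of each $Y_j$ are identified with natural numbers. Put $F_J=(H_z)_{z\notin J}$ and $F_z=F_{\{z\}}$. Define

$$\begin{aligned}
m_z&=\operatorname{acc}(Z,F_z),\\
\pi&=\operatorname{acc}(Z,F_\emptyset)+\sum_z\big[\operatorname{acc}(Z)-m_z\big],\\
\pi_J&=\operatorname{acc}(Z,Y,F_J|Z,Y)-\sum_{z\in J}m_z,\\
B(J,S)&=\operatorname{acc}(Z,Y,F_J|Y_S).
\end{aligned}$$

All terms of $\pi$ are non-negative. We claim that there are functions $p_z(y)\ge0$ with $\sum_{z,y}p_z(y)\le1$ such that

$$0\le B(J,S)-B'(J,S)\le\pi_J+\nu\pi,\qquad B'(J,S)=\sum_{y_S}\ \max_{z\in J,\ y':\,y'_S=y_S}p_z(y'). \tag{6}$$

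Let $\mathcal E_z$ be the event that $(Z,F_z)$ takes a fixed most probable value. Its probability is $m_z$. Let $\zeta_z$ be the value of $Z$ on this event.

*Case 1: $\zeta_z=\zeta_{z'}$ for some $z\ne z'$.* On $\mathcal E_z\cap\mathcal E_{z'}$, the whole tuple $(Z,F_\emptyset)$ is constant. Hence

$$\operatorname{acc}(Z)\ge m_z+m_{z'}-\operatorname{acc}(Z,F_\emptyset)\ge2\operatorname{acc}(Z)-\pi.$$

So $\operatorname{acc}(Z)\le\pi$, and every $m_z$ is at most $\pi$. Take all $p_z=0$. Eq. (6) then follows from $B(J,S)\le\operatorname{acc}(Z,Y,F_J|Z,Y)\le\pi_J+\nu\pi$.

*Case 2: the $\zeta_z$ are distinct.* The events $\mathcal E_z$ are disjoint. Take $p_z(y)=pr(\mathcal E_z,Y=y)$, and define

$$Q(\zeta,y)=\max_\omega pr(Z=\zeta,Y=y,F_J=\omega).$$

Let $Q'(\zeta_z,y)=p_z(y)$ for $z\in J$, and let $Q'$ vanish elsewhere. For $z\in J$, the tuple $F_J$ is part of $F_z$, so it is constant on $\mathcal E_z$. Therefore $Q\ge Q'$, and the sum of $Q-Q'$ over all arguments is $\pi_J$.

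Now $B(J,S)$ and $B'(J,S)$ arise from $Q$ and $Q'$ by maximizing for fixed $y_S$ and then summing over $y_S$. Their difference lies in $[0,\pi_J]$. This proves Eq. (6).

Write $\Lambda=\sum w_{J,S}\,\rho(J,S)$, and set

$$\mathcal L=\sum_{J,S}\Big[w_{J,S}B(J,S)-|w_{J,S}|(\pi_J+\nu\pi)\Big].$$

Consider the level sets $R^z(t)=\{y:p_z(y)>t\}$. Integrating their count $\rho(J,S)$ over $t>0$ gives exactly $B'(J,S)$. Hence

$$\begin{aligned}
\mathcal L&\le\sum_{J,S}w_{J,S}B'(J,S)=\int_0^\infty\Lambda(R(t))\,dt&&\text{(Eq. (6))}\\
&\le\frac{\operatorname{val}\phi}{\nu}\sum_{z,y}p_z(y)\le\frac{\operatorname{val}\phi}{\nu}&&\text{(Lemma 3 and }\operatorname{val}\phi\ge0).
\end{aligned}$$

For tightness, take an action $\sigma$ and its family (5). Let $Z$ be uniform on $\mathcal Z$, and let $Y$ be uniform on $R^Z$. Let $\xi$ be independent and uniform on $\{1,\dots,M\}$, with $M\ge2$. Set $H_z=\xi$ if $Z=z$, and $H_z=0$ otherwise.

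Then $\mathcal E_z=\{Z=z\}$, and $p_z$ equals $1/(\nu|\Omega|)$ on $R^z$ and 0 elsewhere. Also $\pi=1/(\nu M)$ and $0\le\pi_J\le1/M$. By Eq. (6), $\mathcal L\to\phi(\sigma)/(\nu|\Omega|)$ as $M\to\infty$. □

### 5.3 Accuracies in String Models

This is the step that depends on Eq. (1).

**Lemma 5.** *One can construct a length $n$, an integer $w_0$, and integers $w_{i,S}$, not all zero, such that*

$$\sup\sum_{i,S}w_{i,S}A_i(S)=\frac{\operatorname{val}\phi}{\nu}+w_0$$

*over all string models of length $n$. Noiseless models have the same supremum.*

*Proof:* Index the variables of Lemma 4 by a set $I$. Use one position $\langle T\rangle$ for each non-empty $T\subseteq I$. Write $\langle j\rangle$ for $\langle\{j\}\rangle$, and let $\widehat T=\{\langle j\rangle:j\in T\}$. In a given string model, let variable $j$ be $W_j=c_{\langle j\rangle}$. Define

$$P=\sum_T\Big[E_{\langle T\rangle}(\widehat T)+\sum_{j\in T}E_{\langle j\rangle}(\{\langle T\rangle\})\Big].$$

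We show that, for all $T,U\subseteq I$ with $T\ne\emptyset$,

$$\big|A_{\langle T\rangle}(\widehat U)-\operatorname{acc}(W_T|W_U)\big|\le P. \tag{7}$$

By Eq. (1), $x_S$ is independent of the class string given $c_S$. So a classifier that sees $c_S$ can be at least as accurate as one that sees $x_S$. In particular, there are maps

- from $W_U$ to $c_{\langle T\rangle}$, with accuracy at least $A_{\langle T\rangle}(\widehat U)$;
- from $c_{\langle T\rangle}$ to $W_j$, with error at most $E_{\langle j\rangle}(\{\langle T\rangle\})$;
- from $W_T$ to $c_{\langle T\rangle}$, with error at most $E_{\langle T\rangle}(\widehat T)$.

Composing the first two kinds of map and using the union bound gives $\operatorname{acc}(W_T|W_U)\ge A_{\langle T\rangle}(\widehat U)-P$.

For the other direction, guess each $W_j$ with $j\in U$ from $x_{\langle j\rangle}$, apply the best rule for $W_T$ given $W_U$, and then apply the third map. The additional error is at most

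$$\sum_{j\in U}E_{\langle j\rangle}(\{\langle j\rangle\})+E_{\langle T\rangle}(\widehat T)\le P.$$

This proves Eq. (7).

In $\mathcal L$, replace each tuple accuracy by the corresponding $A_{\langle T\rangle}(\widehat U)$. Subtract $K'P$, where the integer $K'$ exceeds the sum of the absolute coefficients of $\mathcal L$. By Eq. (7), the result is at most $\mathcal L$ evaluated at $W$.

Conversely, for any joint distribution of $W$, the noiseless model $c_{\langle T\rangle}=W_T$ has $P=0$ and attains equality. Moving the constant term of $K'P$ to the other side gives the claim. □

## 6 Extension to Omission Schemes and Stationary Priors

The form in Lemma 5 has weights of both signs. It is now turned into a plain mean of accuracy losses.

**Theorem 2.** *From any score $\phi$ with $\operatorname{val}\phi\ge0$, one can construct a scheme and rationals $\alpha>0$ and $\beta$ such that*

$$\kappa=\alpha\operatorname{val}\phi+\beta.$$

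*The supremum is unchanged if it is restricted to noiseless models whose prior is a segment of a stationary process.*

*Proof:* Take the form of Lemma 5, and call its supremum $\kappa_0$. For $j=0,\dots,n$, define the *marks* $g_j=2^j$ and $g'_j=2^{n+1+j}$, and call these two marks *twins*. Number the string positions from $-2^{2n+2}$ to $2^{2n+2}$. Let $\mathcal P$ be the set of all positions, and $O$ the set of those that are not marks. For $S\subseteq[n]$, put

$$S^+=O\cup\{g_j:j\in S\}.$$

For each $w_{i,S}>0$, list the omission $(g_i,S^+,\emptyset)$ exactly $w_{i,S}$ times. For each $w_{i,S}<0$, list $(g_i,\mathcal P,S^+)$ exactly $|w_{i,S}|$ times. Let $\|w\|$ be the sum of all absolute weights, and $w^-$ the sum of the absolute values of the negative ones. Since $A_i(\emptyset)\ge0$ and $A_i(\mathcal P)\le1$,

$$\|w\|\,\overline{\Delta A}\le\sum_{i,S}w_{i,S}A_{g_i}(S^+)+w^-\le\kappa_0+w^-. \tag{8}$$

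The second inequality passes from a conditional to a global bound, as in [1, Sec. 6]. Given $x_O$, the positions $g_1,\dots,g_n$ form a string model with the same emission probabilities. Lemma 5 applies to this model, and the result is averaged over $x_O$.

For tightness, take a noiseless model of length $n$ with class string $(u_1,\dots,u_n)$. Add an independent symbol $u_0$, uniform on $M$ values. Let $u^{(s)}$, $s\in\mathbb Z$, be independent copies of $(u_0,\dots,u_n)$, and define the stationary process

$$x_t=c_t=\Big(u_j^{(t-g_j)},\ u_j^{(t-g'_j)}\Big)_{j=0,\dots,n}.$$

Copy 0 occurs only at marks, so it is independent of $x_O$.

Let $t$ be a mark, and consider the entry of $c_t$ that comes from copy $t-g$, for a mark $g\ne t$. The same entry occurs at position $t-g+\bar g\in\mathcal P$, where $\bar g$ is the twin of $g$. If this position were a mark $g''$, then $t+\bar g=g+g''$. A sum of two powers of two determines its summands, so $g$ would equal $t$ or $\bar g$, which is false.

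Thus $x_O$ reveals every entry at the marks except those of copy 0. It follows that $A_{g_i}(S^+)$ equals the accuracy $A_i(S)$ of the original model. Moreover, $A_{g_i}(\mathcal P)=1$ and $A_{g_i}(\emptyset)\le1/M$. Equality in Eq. (8) is therefore approached, and $\kappa=(\kappa_0+w^-)/\|w\|$. □

**Theorem 3.** *There is a scheme, for one fixed string length, whose tight upper bound $\kappa$ over all string models is not approachable from above. In particular, $\kappa$ is uncomputable. The same number is the tight bound for stationary priors with noiseless observations.*

*Proof:* Let $\theta_m$ be the three-generator test assigned to the $m$-th Turing machine by Theorem A and Lemma 1. Apply Lemma 2 to this sequence, and Theorem 2 to the resulting score $\phi$.

Suppose that $\kappa$ is approachable from above. Then so is $\operatorname{val}\phi$. By enumerating finite actions, the numbers $\operatorname{val}\theta_m$ are approachable from below, uniformly in $m$. The identity

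$$2^{-t_m-1}\operatorname{val}\theta_m=\operatorname{val}\phi-\sum_{l\ne m}2^{-t_l-1}\operatorname{val}\theta_l$$

then makes them uniformly approachable from above. An algorithm could thus list all $m$ with $\operatorname{val}\theta_m<1$. These are exactly the machines that do not halt, and they cannot be listed. □

**Corollary 2.** *For the scheme of Theorem 3, the following hold.*

1. *There is no computable function $b(j)$ such that, for all $j$, the models with $|\mathcal C|,|\mathcal X|\le b(j)$ come within $2^{-j}$ of $\kappa$.*
2. *For every sound proof system whose theorems can be listed by an algorithm, there is an $\varepsilon>0$ such that no bound $\overline{\Delta A}\le t$ with rational $t<\kappa+\varepsilon$ is provable.*

*Proof:* Given such a function $b$, a grid search would compute $\kappa$. For the second claim, the infimum of the provable bounds is at least $\kappa$. If it is finite, it is approachable from above, so it differs from $\kappa$. □

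A weaker statement holds without Theorem A: given a scheme and a rational $t$, it is undecidable whether $\overline{\Delta A}\le t$ for all string models. To see this, apply Lemma 2 to the algorithm that runs a given machine and lists one always-passed test if the machine halts. Then $\operatorname{val}\phi>0$ exactly when the machine halts. By Theorem 2, the bound $\overline{\Delta A}\le\beta$ is valid exactly when it does not.

## 7 Conclusions & Outlook

For feature selection, and for string classification with each symbol's own observation retained, exhaustive simulation of an explicit size finds the attainable region to any precision, uniformly in the number of classes. Once that observation may be omitted, the local emission model links the accuracies at different positions strongly enough to encode computation. A single tight bound on a mean accuracy loss is then uncomputable, even for stationary priors and noiseless observations. Theorem 1 and Corollary 1 show that both the local emission model and the omission of a symbol's own observation are needed for this effect.

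Several questions remain. The string length constructed here is far beyond practical sizes, and the least length with an uncomputable bound is unknown. The extremal priors are not bigrams, so the case of hidden *Markov* models is open. The exact region for a single context reduction with a fixed number of classes, as simulated in [1], is also not determined here.
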